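\documentclass[journal]{IEEEtran}
\usepackage{amssymb, amsthm, amsmath, cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\FA}{{\sf FA}}
\newcommand{\MD}{{\sf MD}}
\newcommand{\wh}[1]{\widehat{#1}}

\title{Repeated Decision Making with Incorrect Beliefs: \\ A Sharp Threshold at Four Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a committee of $N$ selfish agents that votes, round after round, on a slowly changing binary hypothesis. Each agent combines all earlier votes with a private Gaussian signal by Bayes' rule. It uses its own belief for the prior probability and assumes that everybody shares that belief. We determine exactly when such a committee learns. If $N\le 3$, or if all agents but at most one hold the same belief, the Bayes risk vanishes with the rate of change, however incorrect the beliefs are. In every other case learning collapses, however close the beliefs are to each other and to the truth. The committee divides into two camps that exchange sides in every round, and the long-run risk of each agent tends to that of a coin flip. The voting record becomes asymptotically independent of the current hypothesis, so it is useless even to a fusion agent that knows the true prior and all beliefs.

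We also show that, for a fixed hypothesis, almost sure learning holds for all beliefs if and only if $N\le3$. Finally, drawing the committee at random in each round restores learning for every $N$.
\end{abstract}

\section{Introduction}
Consider a standing committee whose seats belong to several organizations. At each meeting, new delegates read the record of past votes, examine some evidence privately, and vote simultaneously. The organizations differ slightly in their preconceptions about the issue, and they are unaware of the difference. One would expect a long record to wash out such preconceptions.

A single meeting of this kind was studied by Seo, Raman, and Varshney \cite{SRV}. In their star network, every agent has its own \emph{belief} for the prior, and a fusion agent reads $N$ local decisions as though they had been made under its belief. Their conclusions are reassuring. Incorrect beliefs can lower the risk, and a suitable constant belief attains the cooperative risk exponent. They also noticed an anomaly. After one observed decision, the updated belief is increasing in the initial belief \cite{SRRGV}, but after $N\ge2$ simultaneous decisions it need not be.

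This paper asks what happens when that update is iterated, so that each agent is a fusion agent for earlier rounds and a local agent for later ones. We allow the hypothesis to be redrawn from the prior with a small probability $\eta$ per round. Call the beliefs \emph{divisible} if the seats can be partitioned into two camps, each with at least two seats, so that no belief occurs in both camps. We make two contributions.

First, for a fixed hypothesis ($\eta=0$), committees of at most three learn almost surely whatever their beliefs. With four or more seats, arbitrarily small disagreement can prevent learning with positive probability (Thm.~\ref{thm:static}).

Second, we classify all beliefs as $\eta\to0$ (Thm.~\ref{thm:main}). This is our main result. If the beliefs are not divisible, the risk vanishes. If they are divisible, failure is overwhelmingly likely at every late round, and the risk is that of a coin flip. For example, let the true prior be $1/2$. Committees with beliefs $(0.01,0.5,0.99)$ or $(0.99,0.99,0.99,0.01)$ are almost always right in the limit. The committee $(0.5,0.5,0.501,0.501)$ is wrong half of the time, which is worse than if its members had ignored the record.

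The threshold has a simple source. To a confident agent, one dissenting vote reveals a signal just strong enough to cancel its confidence. Two simultaneous dissents therefore reverse that confidence. Two opposed camps of at least two agents can thus keep converting each other. Most of the proof goes into showing that any divisible disagreement is amplified into this configuration far more quickly than the configuration breaks up.

Several lines of work are related. Sequential social learning goes back to \cite{Banerjee,BHW}. Smith and S{\o}rensen \cite{SS} proved that correctly specified agents learn when likelihood ratios are unbounded, and the effect of a single dissent just described is their overturning principle. Changing hypotheses are studied in \cite{MOS,LPV,Huang}, with correctly specified agents. Bohren and Hauser \cite{BH} characterize learning under heterogeneous misspecification, including false consensus. With one agent per period and a persistent source of information, they show that small misspecification is harmless. Frick, Iijima, and Ishii show that arbitrarily small misperception can be harmful with a continuum of states \cite{FII1} or when learning is slow \cite{FII2}. Beliefs that fail to settle also arise from naive inference \cite{GR}, projection of tastes \cite{GB}, and underestimating the signals of others \cite{ABMPT}. Our comparison of entry and exit times follows the approach of stochastic stability \cite{KMR,Young}.

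Fragility and oscillation are thus known in other models. Here the hypothesis is binary, agents agree on costs, they know the signal distribution and the rate of change, and they account for the redundancy in earlier votes. Their only error concerns the prior. The new finding is that this error is harmless at any magnitude for $N\le3$, and destructive at any magnitude once it divides the committee.

Sec.~\ref{sec:model} states the model. Sec.~\ref{sec:dyn} studies the belief dynamics and the fixed hypothesis. Sec.~\ref{sec:asymp} treats the changing hypothesis, and Sec.~\ref{sec:conc} concludes.

\section{Problem Description and Preliminary}\label{sec:model}
\subsection{Model}
The hypothesis in round $t=1,2,\ldots$ is $H_t\in\{0,1\}$, and the prior is $\mathbb P[H_1=0]=\pi_0\in(0,1)$. With probability $\eta$, $H_{t+1}$ is a fresh draw from the prior. Otherwise $H_{t+1}=H_t$.

There are $N$ seats. In round $t$, a new agent takes seat $i$. It observes the votes of all earlier rounds and the private signal
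\[
Y_{t,i}=H_t+Z_{t,i},
\]
where the $Z_{t,i}$ are independent Gaussian noises with mean zero and variance $\sigma^2$. The $N$ agents then simultaneously cast votes $\wh H_{t,i}\in\{0,1\}$. We write $K_t=\sum_i\wh H_{t,i}$. A false alarm costs $c_\FA>0$ and a missed detection costs $c_\MD>0$.

Seat $i$ has a belief $q_i\in(0,1)$. As in \cite{SRV}, its agent takes $q_i$ to be the commonly known value of $\pi_0$, and votes to minimize its perceived Bayes risk. It knows all other parameters. Its true risk is
\begin{align*}
R_{t,i}={}&c_\FA\mathbb P[\wh H_{t,i}=1,H_t=0]\\
&+c_\MD\mathbb P[\wh H_{t,i}=0,H_t=1].
\end{align*}
A fair coin has risk $R_{\rm coin}=(c_\FA\pi_0+c_\MD(1-\pi_0))/2$.

\subsection{Definition and Notation}
\begin{defi}
The tuple $q^N=(q_1,\ldots,q_N)$ is \emph{divisible} if the seats can be partitioned into two sets, each of size at least two, such that $q_i\ne q_j$ whenever $i$ and $j$ lie in different sets.
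\end{defi}
Equivalently, $N\ge4$ and no belief is held by more than $N-2$ seats.

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and put
\[
\lambda=\frac{\phi}{\Phi},\quad m=\frac1{2\sigma},\quad \kappa=\frac{c_\MD}{c_\FA},\quad L=\log\frac1\eta .
\]
We use the known facts that $-1<\lambda'<0$ and $\lambda''>0$ \cite{Sampford}, together with $\lambda'(y)=-\lambda(y)(y+\lambda(y))$.

Positive constants $c,C$ may change from line to line. They may depend on $N,\sigma,\pi_0,q^N$ and the costs, but not on $\eta$, $t$ or the history. Statements about $\eta>0$ are made for all sufficiently small $\eta$. When $\eta=0$, read $1/\eta=L=\infty$. Every statement has a \emph{mirror image}, obtained by exchanging the labels $0$ and $1$.

\section{Belief Dynamics and a Fixed Hypothesis}\label{sec:dyn}
\subsection{Belief Update}
Let $p_{t,i}$ be the probability that seat $i$ assigns to $H_t=1$ given the earlier votes. Its \emph{score} is
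\[
x_{t,i}=\log\frac{\kappa\,p_{t,i}}{1-p_{t,i}},\qquad x_{1,i}=\log\frac{\kappa(1-q_i)}{q_i}.
\]
The vector of scores is the \emph{state}. Seats with equal beliefs have equal scores. An agent with score $x$ votes $1$ when $x+(Y-\frac12)/\sigma^2>0$. This has probability $\Phi(\sigma x+m)$ if $H_t=1$ and $\Phi(\sigma x-m)$ if $H_t=0$. We say that a seat \emph{follows its sign} if it votes $1$ when $x\ge0$ and votes $0$ when $x<0$.

Define
\[
A(x)=\log\frac{\Phi(\sigma x+m)}{\Phi(\sigma x-m)},\quad \rho(x)=A(-x)-A(x)-x .
\]
A seat with score $x$ thinks that every voter had score $x$. After $k$ ones and $j=N-k$ zeros, its score therefore becomes
\begin{align}
F_k(x)&=x+kA(x)-jA(-x)\nonumber\\
&=(1-j)x-j\rho(x)+(k-j)A(x).\label{eq:F}
\end{align}
This is the update of \cite{SRV} in logarithmic form. Note that
\begin{equation}\label{eq:sym}
F_k(-x)=-F_{N-k}(x).
\end{equation}
The seat then allows for a redraw, replacing $p$ by $(1-\eta)p+\eta(1-q_i)$. Hence $x_{t+1,i}=S_i(F_{K_t}(x_{t,i}))$, where
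\[
e^{S_i(x)}=\frac{(1-\eta q_i)e^x+\eta\kappa(1-q_i)}{1-\eta(1-q_i)+\eta q_ie^x/\kappa}.
\]
The map $S_i$ is increasing and satisfies
\begin{equation}\label{eq:S}
|S_i(x)-x|\le C\eta e^{|x|}.
\end{equation}

\begin{lem}\label{lem:gauss}
(a) $A$ is positive and convex, $-1<A'<0$, and $x+A(x)>0$. For large $x$, $e^{-Cx^2}\le A(x)\le e^{-cx^2}$.

(b) $\rho$ is odd and bounded, $\rho'>\frac2\pi-1$, and $0<\rho(x)\le(\frac4\pi-1)x$ for $x>0$. As $x\to\infty$, $\rho(x)\sim1/(\sigma^2x)$ and $\rho'(x)\sim-1/(\sigma^2x^2)$.

(c) $(\rho/A)'>0$ on $[0,\infty)$, and $\rho/A\to\infty$ as $x\to\infty$.
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:gauss}.
\end{IEEEproof}

For large $x$, \eqref{eq:F} thus reads $F_{N-j}(x)\approx(1-j)x-j/(\sigma^2x)$. One dissent resets the score. Two dissents reverse it and slightly increase its magnitude.

\subsection{Unanimous Votes}
A \emph{$1$-run} is a sequence of consecutive rounds with $K_t=N$, and a \emph{$0$-run} is its mirror image. Since $F_N>0$, successive scores $x_s$ of seat $i$ along a $1$-run satisfy
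\begin{equation}\label{eq:run}
e^{-x_{s+1}}=(1+O(\eta))\big(e^{-x_s-NA(x_s)}+\eta q_i/\kappa\big).
\end{equation}
In the mirror image, $q_i/\kappa$ is replaced by $\kappa(1-q_i)$.

\begin{lem}\label{lem:run}
Fix $B\ge1$ and consider a $1$-run with $x_0\ge-B$.

(a) $\sum_{s<n}\Phi(-m-\sigma x_s)\le C_B(e^{-x_0}+\eta n)$.

(b) For each $\delta>0$, $\sum_{s<\delta/\eta}\Phi(m-\sigma x_s)\to\infty$ as $\eta\to0$, uniformly in $x_0$. For $\eta=0$ the series diverges.

(c) Let $M\ge B$ and $\gamma=\min\{A(M+1),1\}$. If $\eta e^M/\gamma$ is small enough, then $x_{s+1}\ge\min\{x_s+\gamma/2,M\}$.
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:run}.
\end{IEEEproof}

Suppose that all scores are at least $-B$ and that the hypothesis equals $1$ for the next $n\le1/\eta$ rounds. The summands in (a) are the probabilities of dissent, and they are bounded away from one. Hence these rounds form a $1$-run with probability at least
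\begin{equation}\label{eq:persist}
\max\Big\{c_B,\ 1-C_B\big(\max_ie^{-x_i}+\eta n\big)\Big\}.
\end{equation}
So a correct consensus persists. If the beliefs are not divisible, it can also be reached from anywhere.

\begin{lem}\label{lem:recover}
Let $q^N$ be non-divisible. For every $M$ there is $p>0$ such that the following holds for each $\delta>0$ and all small $\eta\ge0$. From any state, if the hypothesis equals $1$ for the next $\delta/\eta$ rounds, then with probability at least $p$ a state with $\min_ix_i\ge M$ occurs within these rounds.
\end{lem}
\begin{IEEEproof}
By \eqref{eq:F}, $F_k\ge-\sup|\rho|$ when $k\ge\max\{1,N-1\}$. By \eqref{eq:sym}, $F_k\le\sup|\rho|$ when $k\le\min\{1,N-1\}$. With probability at least $\Phi(-m)^N$, all seats follow their signs. The count is then in one of these two ranges, because $q^N$ is not divisible. With $B=1+\sup|\rho|$, the next scores are all at least $-B$ or all at most $B$.

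In the second case, the scores stay at most $B$ during a $0$-run. By the mirror image of Lem.~\ref{lem:run}(b), the run ends within $\delta/(2\eta)$ rounds with probability at least $1/2$. In each of these rounds, each seat votes $0$ with probability at least $c$. So, given that the run ends in a particular round, the count in that round is $1$ with probability at least $c^{N-1}$. The function $F_1(x)=-\rho(x)-(N-2)A(-x)$ is bounded below on $(-\infty,B]$.

In both cases, with probability bounded below, we reach a state whose scores all exceed a constant $-B'$. By Lem.~\ref{lem:run}(c) and \eqref{eq:persist}, a $1$-run of bounded length completes the proof.
\end{IEEEproof}

\subsection{Split Votes}
Let $N\ge4$ and $2\le k\le N-2$, and write $E_k=-F_k$. By \eqref{eq:sym}, the alternating counts $k,N-k,k,\ldots$ iterate $E_k$, up to a sign common to all seats.

\begin{lem}\label{lem:split}
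(a) $E_k'>\frac4\pi-1$. The map $E_k$ has a unique fixed point $z_k$, and $E_k(x)-x$ has the sign of $x-z_k$. Moreover $z_k$ is strictly increasing in $k$.

(b) Let $z=z_{N-2}=-z_2$. Then $E_k'>1$ on $[-z,z]$.

(c) There are $D>z$ and $0<c<D^2$ such that, for $|x|\ge D$, $E_k(x)$ has the sign of $x$ and $|E_k(x)|\ge|x|+c/|x|$.
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:split}.
\end{IEEEproof}

Call a seat \emph{committed} if $|x_i|\ge D$. A state is \emph{split} if it has at least two committed seats of each sign. For $\eta>0$, a state is \emph{locked} if it is split and $|x_i|\ge L/2$ for all $i$.

\begin{lem}\label{lem:trap}
Let $\mathcal C$ be a set of committed seats that includes two of each sign. If these seats follow their signs, then each of their scores $x$ is replaced by a score $x'$ of the opposite sign, with
\begin{equation}\label{eq:grow}
x'^2\ge\min\{x^2,L^2/4\}+c .
\end{equation}
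For any path of the hypothesis, with probability at least some $c'>0$, they keep following their signs until all their magnitudes reach $L/2$, or forever if $\eta=0$.
\end{lem}
\begin{IEEEproof}
The count lies in $[2,N-2]$ whatever the other seats do. Put $r=\min\{|x|,L/2\}$. By Lem.~\ref{lem:split}(c), the sign is reversed and $|F_k(x)|\ge r+c/r$. The map $S_i$ is increasing, and it moves $\pm(r+c/r)$ by $O(\sqrt\eta)\le c/(2r)$. This gives \eqref{eq:grow}. The stated probability is at least $\prod_{s\ge0}\Phi(\sigma\sqrt{D^2+cs}-m)^N>0$.
\end{IEEEproof}

These lemmas locate the threshold for a fixed hypothesis.

\begin{thm}\label{thm:static}
Let $\eta=0$.

(a) If $q^N$ is not divisible, in particular if $N\le3$, then almost surely all votes are correct from some round on.

(b) Let $N\ge4$. Suppose that, for some $k$, two initial scores lie above $z_k$ and two lie below it. Then under either hypothesis, with positive probability, these four seats eventually reverse their votes in every round.
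\end{thm}
\begin{IEEEproof}
(a) By Lem.~\ref{lem:recover}, \eqref{eq:persist} and their mirror images, the event has conditional probability at least $c$ given the hypothesis and any finite history. By L\'evy's zero--one law it has probability one.

(b) Every finite sequence of counts has positive probability. By Lem.~\ref{lem:split}(a), enough alternating counts $k,N-k$ make the four seats committed, two with each sign. Now apply Lem.~\ref{lem:trap}.
\end{IEEEproof}

The beliefs in (b) can be arbitrarily close to each other. For even $N$ we have $z_{N/2}=0$, which corresponds to the belief $c_\MD/(c_\FA+c_\MD)$. The belief identified in \cite{SRV} as asymptotically optimal for one round is therefore a repelling point of the repeated process.

\section{Asymptotic Collapse under Divisible Beliefs}\label{sec:asymp}
With a fixed hypothesis, a committee may settle into a correct consensus before it ever splits. When the hypothesis changes, no consensus is permanent, and the following dichotomy results.

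\begin{thm}\label{thm:main}
Fix $N$, $\sigma$, $\pi_0$, the costs, and the beliefs $q^N$.

(a) If $q^N$ is not divisible, then
\[
\lim_{\eta\to0}\ \sup_{t\ge1/\eta}\ \max_iR_{t,i}=0 .
\]

(b) If $q^N$ is divisible, there are $c,C>0$ such that the following hold for all small $\eta>0$ and all $t\ge\eta^{-C}$, with $\epsilon_\eta=\exp(-c\log^2(1/\eta))$.
\begin{enumerate}
\item With probability at least $1-\epsilon_\eta$, we have $2\le K_t\le N-2$ and $\wh H_{t+1,i}=1-\wh H_{t,i}$ for all $i$.
\item For every $i$, $|\frac12(R_{t,i}+R_{t+1,i})-R_{\rm coin}|\le C\eta$.
\item The joint law of $H_t$ and the record of rounds $1,\ldots,t$ is within total variation distance $\epsilon_\eta$ of the product of their laws.
\end{enumerate}
\end{thm}

Part (b) requires a way to amplify small differences in belief. Call each of the maps $\pm F_0,\ldots,\pm F_N$ a \emph{move}. By \eqref{eq:sym}, if the maps $S_i$ are ignored, any sequence of moves is realized by a sequence of counts, up to a sign common to all seats at each step. The next lemma shows that a few moves can cut a tight cluster of scores at a prescribed place.

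\begin{lem}\label{lem:cut}
Let $N\ge4$ and $W\ge1$. There is $C$ such that, for every small $\delta>0$, there are $y\in[\delta,C\delta]$ and a sequence of at most $C\log(1/\delta)$ moves with the following property. Every point $y+y^2\xi$ with $1/W\le|\xi|\le W$ stays in $[-C,C]$ under these moves and ends with magnitude at least $D+1$. Two such points end with equal signs if and only if their values of $\xi$ have equal signs.
\end{lem}
\begin{IEEEproof}
See Apps.~\ref{app:cut} and~\ref{app:five}.
\end{IEEEproof}

\begin{prop}\label{prop:entry}
If $q^N$ is divisible, there is a constant $\nu$ such that, from any state and any current hypothesis, a locked state occurs within $1/\eta$ rounds with probability at least $\eta^\nu$.
\end{prop}
\begin{IEEEproof}
Long unanimous runs erase the initial state and leave scores that depend on the beliefs in a known way. A single dissent then produces the cluster required by Lem.~\ref{lem:cut}. The construction is given in App.~\ref{app:entry}.
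\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
(a) Fix $M\ge1$, an integer $J$, and $\delta<1/2$. With probability at least $1-\delta$, the hypothesis is constant during the $\lfloor\delta/\eta\rfloor$ rounds ending at $t$. By symmetry, suppose it equals $1$. Divide these rounds into $J$ blocks of nearly equal length and apply Lem.~\ref{lem:recover} to each. Once all scores reach $M$, apply \eqref{eq:persist} with $B=1$. For small $\eta$, the probability of a wrong vote in round $t$ is at most
\[
\delta+(1-p(M))^J+C(e^{-M}+\delta).
\]
This is arbitrarily small if we choose first $M$, then $J$, then $\delta$.

(b) In a locked state, all seats follow their signs except with probability at most $N\Phi(m-\sigma L/2)\le e^{-cL^2}$. When they do, Lem.~\ref{lem:trap} shows that the next state is locked, with all signs reversed.

Let $T=\lceil\eta^{-\nu-3}\rceil$, $n=\lceil\eta^{-2}\rceil$, and $t>T+n$. By Prop.~\ref{prop:entry}, a locked state occurs between rounds $t-n-T$ and $t-n$, except with probability at most $e^{-1/\eta}$. Since $T+n$ is polynomial in $1/\eta$, a union bound shows that, except with probability $e^{-c'L^2}$, the state is locked and all seats follow their signs in every round from $t-n$ to $t+1$. This proves claim 1).

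If seat $i$ reverses its vote and $H_{t+1}=H_t$, then exactly one of its two votes is wrong. The total cost is $c_\FA$ if $H_t=0$ and $c_\MD$ if $H_t=1$. This proves claim 2).

For claim 3), let $\mathcal V$ be the record that agrees with the true votes through round $t-n$ and then alternates until round $t$. Let $H'=H_t$ if a redraw occurs between rounds $t-n$ and $t$, and otherwise let $H'$ be an independent draw from the prior. Then $H'$ and $\mathcal V$ are independent. They equal $H_t$ and the true record except with probability at most $e^{-c'L^2}+(1-\eta)^n$. The distance in claim 3) is at most three times this quantity.
\end{IEEEproof}

The loss cannot be repaired by a better chairperson. Consider a fusion agent that knows $\pi_0$, $q^N$ and all other parameters. It observes all votes through round $t$ and its own signal $Y_{t,0}$. Let $R_{\rm alone}>0$ be the smallest Bayes risk attainable from $Y_{t,0}$ only.

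\begin{cor}
As $t\to\infty$ and then $\eta\to0$, the optimal risk of this fusion agent tends to $0$ if $q^N$ is not divisible, and to $R_{\rm alone}$ if $q^N$ is divisible. This holds for both the upper and the lower limit in $t$.
\end{cor}
\begin{IEEEproof}
In the first case it can copy any vote. In the second, apply claim 3) of Thm.~\ref{thm:main}(b).
\end{IEEEproof}

An organizer can, however, prevent the collapse without correcting any belief. Suppose that in each round the belief of each seat is drawn independently from a fixed distribution on a finite subset of $(0,1)$. Agents still assume that their own belief is common.

\begin{cor}
With random seating, the conclusion of Thm.~\ref{thm:main}(a) holds for every $N$.
\end{cor}
\begin{IEEEproof}
Keep one score for each possible belief. The update is unchanged, and \eqref{eq:persist} follows by summing Lem.~\ref{lem:run}(a) over the beliefs. Non-divisibility was used only in the first step of Lem.~\ref{lem:recover}. That step now succeeds with probability at least $c$, since all seats may draw the same belief and follow its sign. In the second step, fix one belief, with score $x$. The $0$-run ends in a given round with probability at least $c\,\Phi(m+\sigma x)$, so Lem.~\ref{lem:run}(b) still applies. The rest of the argument is unchanged.
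\end{IEEEproof}

\section{Conclusion and Discussion}\label{sec:conc}
We classified the beliefs under which a repeatedly voting committee tracks a slowly changing hypothesis in Gaussian noise. The distance of the beliefs from the truth plays no role in the classification. What matters is whether they divide the committee into two camps of at least two. If they do not, the committee is asymptotically always right. If they do, its votes asymptotically carry no information about the current hypothesis.

The results have three limitations. First, the beliefs are fixed before $\eta\to0$. The required smallness of $\eta$ depends on their differences, and the exponent $\nu$ from our construction may be large. Second, the long lifetime of a locked state comes from Gaussian tails. With exponential tails of the log-likelihood ratio, both entry and exit times may be polynomial in $1/\eta$, and we do not know the classification. Third, as in \cite{SRV}, agents never question their model, although they regard the votes in a locked state as extremely unlikely. It would be useful to know how much doubt about the beliefs of others is enough to restore learning.

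\appendices
\section{Proof of Lem.~\ref{lem:gauss}}\label{app:gauss}
Let $g(y)=\lambda(-y)-\lambda(y)-y$. Since $2m\sigma=1$,
\begin{equation}\label{eq:window}
A(x)=\int_{\sigma x-m}^{\sigma x+m}\lambda(y)\,dy,\quad \rho(x)=\int_{\sigma x-m}^{\sigma x+m}g(y)\,dy .
\end{equation}
Also, $A'$ and $\rho'$ are the averages of $\lambda'$ and $g'$ over this window. Part (a) follows from the properties of $\lambda$, which include $y+\lambda(y)>0$, and from Gaussian tail bounds.

We use Owen's identity \cite{Owen},
\[
\Phi(y)\Phi(-y)e^{y^2/2}=\frac1\pi\int_0^1\frac{e^{-y^2u^2/2}}{1+u^2}\,du .
\]
Taking logarithmic derivatives gives $g(y)=y\,\mathbb E_y[U^2]$, where $U$ has density proportional to the integrand. The derivative of $\mathbb E_y[U^2]$ is $-y\operatorname{Var}_y(U^2)$. Hence $g(y)/y$ is positive and decreasing on $(0,\infty)$, with limit $\frac4\pi-1$ at $0$. Since $g$ is odd, for $x>0$,
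\begin{equation}\label{eq:fold}
\rho(x)=\int_{|\sigma x-m|}^{\sigma x+m}g(y)\,dy,\quad x=\int_{|\sigma x-m|}^{\sigma x+m}y\,dy .
\end{equation}
This gives the bounds on $\rho$. Convexity of $\lambda$ gives
\[
g'(y)=-\lambda'(-y)-\lambda'(y)-1>-\lambda'(0)-1=\tfrac2\pi-1 .
\]
The expansion $\lambda(-y)=y+y^{-1}-2y^{-3}+O(y^{-5})$ and the formula for $\lambda'$ give $g(y)\sim1/y$ and $g'(y)\sim-1/y^2$. This proves (b).

For (c), the same identity gives
\[
\frac{g(y)}{\lambda(y)}=\sqrt{\frac2\pi}\;y\int_0^1\frac{u^2}{1+u^2}\cdot\frac{e^{-y^2u^2/2}}{\Phi(-y)}\,du .
\]
The last factor has logarithmic derivative $\lambda(-y)-yu^2>0$ for $y\ge0$. So $g/\lambda$ increases strictly from $0$ to $\infty$ on $[0,\infty)$, and it is negative for $y<0$. For each $n>0$, the function $g-n\lambda$ therefore changes sign exactly once, from negative to positive.

Given $x>0$, take $n=\rho(x)/A(x)$. Then $g-n\lambda$ integrates to zero over the window in \eqref{eq:window}, so it is negative at the left end and positive at the right end. Thus $\rho'(x)-nA'(x)>0$, which says that $(\rho/A)'(x)>0$. At $x=0$, use $\rho'(0)=2\sigma g(m)>0$. The limit of $\rho/A$ follows from (a) and (b).

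\section{Proof of Lem.~\ref{lem:run}}\label{app:run}
By \eqref{eq:run}, $x_s\ge-B$ throughout. Write $u_s=e^{-x_s}$, $G_s=\Phi(m-\sigma x_s)$ and $G'_s=\Phi(-m-\sigma x_s)$.

(a) We have $G'_s/G_s=e^{-A(-x_s)}\le\min\{u_s,e^{-A(B)}\}$ and $1-e^{-A(x_s)}\ge G_s-G'_s$. Therefore \eqref{eq:run} gives
\[
u_s-u_{s+1}+C\eta\ge u_s(G_s-G_s')\ge(1-e^{-A(B)})G'_s .
\]
Sum over $s$.

(b) Since $A(x_s)\le-\log(1-G_s)\le C_BG_s$, it suffices to treat $\sum_{s<\delta/\eta}A(x_s)$. Suppose that this sum is at most $\Theta$. Iterating \eqref{eq:run} gives $u_s\ge c\eta s$ for $s<\delta/\eta$, where $c$ depends on $\Theta$ and $\delta$ but not on $x_0$. So $x_s$ is bounded above during the second half of the run, and the sum is at least $c'/\eta$. This is a contradiction for small $\eta$. For $\eta=0$, a finite sum would keep $x_s$ bounded, which is again a contradiction.

(c) For $x\ge-B$ we have $F_N(x)\ge\min\{x,M\}+\gamma$. The map $S_i$ is increasing, and by \eqref{eq:S} it moves points of $[-B,M+1]$ by at most $\gamma/2$.

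\section{Proof of Lem.~\ref{lem:split}}\label{app:split}
Rearranging \eqref{eq:F} gives
\begin{equation}\label{eq:E}
E_k(x)-x=2\rho(x)+(N-k-2)A(-x)-(k-2)A(x).
\end{equation}
Thus $E_k'\ge1+2\rho'>\frac4\pi-1$.

Let $k\ge N/2$. The right side of \eqref{eq:E} is negative for $x<0$. On $[0,\infty)$, its ratio to $A(x)$ increases strictly from a nonpositive value to $\infty$, by Lem.~\ref{lem:gauss}(c). This gives the unique fixed point and the sign condition. The case $k<N/2$ and the relation $z_{N-k}=-z_k$ follow from \eqref{eq:sym}. Since $E_{k+1}<E_k$, we have $z_k<z_{k+1}$.

For $0\le x\le z$, \eqref{eq:E} with $k=N-2$ gives $2\rho(x)\le(N-4)A(x)$. By convexity of $A$ and Lem.~\ref{lem:gauss}(c), for every $k$,
\[
E_k'-1\ge2\rho'-(N-4)A'>\frac{A'}{A}\big(2\rho-(N-4)A\big)\ge0
\]
at such $x$. Together with \eqref{eq:sym}, this proves (b). Finally, for large $x$, $E_k(x)-x\ge2\rho(x)-(N-4)A(x)\ge c/x$. Together with \eqref{eq:sym}, this proves (c).

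\section{Proof of Lem.~\ref{lem:cut}}\label{app:cut}
All moves are smooth and $N$-Lipschitz. We first construct $y\in[\delta,C\delta]$ and $n=O(\log(1/\delta))$ moves that take $y$ to $z$ along a bounded orbit, with two further properties for some constant $\theta>1$.
\begin{enumerate}
\item[(P1)] Along the orbit, every move has derivative of magnitude at least $c$. All but a bounded number have derivative of magnitude at least $\theta$.
\item[(P2)] The composition has derivative $O(1/\delta)$ at $y$.
\end{enumerate}

\emph{Construction for $N=4$.} Here $z=0$. By Lem.~\ref{lem:gauss}(c), $F_3=2A-\rho$ has a simple zero $y_0>0$. By Lem.~\ref{lem:split}, the points $y_j=E_2^{-j}(y_0)$ decrease to $0$, and $y_j/y_{j+1}\to E_2'(0)>1$. So some $y=y_j$ lies in $[\delta,C\delta]$. Apply $E_2$ exactly $j$ times, and then $F_3$. Property (P1) holds because $E_2'(y_l)\to E_2'(0)$. Property (P2) follows from $E_2'(y_l)=(1+O(y_l))\,y_{l-1}/y_l$ and $\sum_ly_l<\infty$.

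\emph{Construction for $N\ge5$.} Now $z>0$. The function $h(x)=A(x)+A(-x)=F_{k+1}(x)-F_k(x)$ is even and convex. From $2\rho(z)=(N-4)A(z)$ we get
\[
h(z)=z+\frac{N}{N-4}\rho(z).
\]
Put $b=\max\{z,h(z)-z\}$ and $I=[-b,b]$. Let $\mathcal Z$ be the finite set of points of $I$ that some $F_k$, $2\le k\le N-2$, sends to $\pm z$. It contains $\pm z$. We claim that each component of $I\setminus\mathcal Z$ is mapped into $I$ by a move whose derivative has magnitude at least $\theta>1$ on that component.

For $x\in(-z,z)\setminus\mathcal Z$, we have $F_2(x)<z$ and $F_{N-2}(x)>-z$. Let $k\ge2$ be the smallest index with $F_k(x)>-z$. This index is constant on the component of $x$. If $k=2$, then $F_k(x)<z$. Otherwise $F_k(x)\le-z+h(z)\le b$. So $F_k$ maps the component into $I$, and Lem.~\ref{lem:split}(b) bounds its derivative.

If $N\ge6$, then $h(z)-z\le3(\frac4\pi-1)z<z$. So $b=z$ and the claim is proved. The remaining case is $N=5$ with $b=5\rho(z)>z$. Here $F_4=3A-\rho$ satisfies $F_4(z)=b$, and $F_4>-b$ on $[z,b]$. App.~\ref{app:five} shows that $F_4'<-1$ on $[z,b]$. Hence $F_4$ serves for the components in $(z,b]$, and $F_1$ serves for their mirror images.

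Start with the interval $[\delta,2\delta]$. As long as its image avoids $\mathcal Z$, apply the move given by the claim. The lengths of the images grow by a factor of at least $\theta$ and never exceed $2b$. So the process stops after $O(\log(1/\delta))$ steps, and the lengths have a bounded sum. Each move $f$ that is used has $\log|f'|$ Lipschitz on its component. The derivative of the composition therefore varies by a bounded factor over $[\delta,2\delta]$, and so it is $O(1/\delta)$. Choose $y\in[\delta,2\delta]$ whose image lies in $\mathcal Z$. One more move takes this image to $z$. By Lem.~\ref{lem:split}(a), (P1) and (P2) hold.

\emph{Separation.} Continue the sequence with $E_{N-2}$ forever. The orbit stays at $z$, and (P1) remains true. Let $\Delta_j$ be the derivative at $y$ of the first $j$ moves. By (P1), $|\Delta_l|\le C\theta^{l-j}|\Delta_j|$ for $l\le j$.

Let $d_l$ be the difference between the orbits of $y+u$ and $y$ after $l$ moves. Taylor's formula gives
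\[
d_{l+1}=\frac{\Delta_{l+1}}{\Delta_l}\,d_l\,\big(1+O(|d_l|)\big).
\]
Since $\sum_{l\le j}|\Delta_lu|\le C|\Delta_ju|$, induction on $l$ shows that, for a small constant $\epsilon_0$,
\[
0<|\Delta_ju|\le\epsilon_0\quad\Longrightarrow\quad \tfrac12\le\frac{d_j}{\Delta_ju}\le2 .
\]
Take the largest $j$ with $Wy^2|\Delta_j|\le\epsilon_0$. By (P2), $j\ge n$ for small $\delta$. By (P1), $j=O(\log(1/\delta))$. After $j$ moves, the point $y+y^2\xi$ is at a distance between $\epsilon_0/(2NW^2)$ and $2\epsilon_0$ from $z$, on the side given by the sign of $\Delta_j\xi$. By Lem.~\ref{lem:split}(a), a bounded number of further applications of $E_{N-2}$ takes all these points beyond $\pm(D+1)$, on their respective sides.

\section{The Expansion Estimate for $N=5$}\label{app:five}
Assume that $A(z)=2\rho(z)$ and $b=5\rho(z)>z$. For every $\sigma>0$, we show that $\sigma b\le1.05$ and that $F_4'(x)<-1$ whenever $\sigma x\le1.05$. The proof uses finitely many values of $\phi$ and $\Phi$, which can be checked in standard tables.

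\emph{The bound on $b$.} Put $\zeta=\sigma z$. Since $g(y)/y$ is decreasing, \eqref{eq:fold} gives $\rho(z)/z\le\Gamma(m+\zeta)$, where
\[
\Gamma(s)=\frac2{s^2}\int_0^sg(y)\,dy=-1-\frac2{s^2}\log\big(4\Phi(s)\Phi(-s)\big).
\]
The function $\Gamma$ is decreasing, with $\Gamma(2.2)<0.1998$ and $\Gamma(1.6)<0.230$. As $\rho(z)/z>1/5$, we have $m+\zeta<2.2$.

Next, $\sigma A(z)=\Lambda(\zeta,m)$, where
\[
\Lambda(\zeta,m)=\frac1{2m}\log\frac{\Phi(\zeta+m)}{\Phi(\zeta-m)} .
\]
This is a centered average of the decreasing convex function $\lambda$, so it decreases in $\zeta$ and increases in $m$.

Suppose that $\sigma b>1.05$. Then $\sigma\rho(z)>0.21$ and $\Lambda(\zeta,m)>0.42$. Also $\zeta>0.76$, by Lem.~\ref{lem:gauss}(b). If $\zeta\ge0.9$, then $m<1.3$ and $\Lambda(\zeta,m)\le\Lambda(0.9,1.3)<0.405$. If $\zeta<0.9$, then $\rho(z)/z>0.233$, so $m+\zeta<1.6$ and $\Lambda(\zeta,m)\le\Lambda(0.76,0.84)<0.419$. Both cases give a contradiction.

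\emph{The derivative.} Let $V(y)=2y+4\lambda(y)-\lambda(-y)$. By \eqref{eq:window},
\[
F_4'(x)+1=\frac{V(\sigma x+m)-V(\sigma x-m)}{2m}.
\]
It suffices to prove that $V(y)<V(w)$ whenever $w<y$ and $w+y\le2.1$. We use the following rounded values.
\begin{center}
\begin{tabular}{r|c||r|c}
$y$&$\lambda(y)$&$y$&$\lambda(y)$\\\hline
$-1.5$&1.93868&0.9&0.32611\\
$-1.1$&1.60580&1.1&0.25205\\
$-0.9$&1.44564&1.2&0.21944\\
$-0.5$&1.14108&1.6&0.11735\\
$0.5$&0.50916&2.0&0.05525
\end{tabular}
\end{center}

The function $\psi(y)=\lambda(y)(y+\lambda(y))$ is positive and decreasing, and $V'(y)=2-4\psi(y)-\psi(-y)$. Each of the numbers
\[
4\psi(0.5),\quad4\psi(1.1)+\psi(-0.5),\quad4\psi(1.2)+\psi(-1.1)
\]
exceeds $2.05$. Hence $V$ is strictly decreasing on $(-\infty,1.2]$, which settles the case $y\le1.2$.

For $y\ge0$, the tangent to $\lambda$ at $-1.5$ gives $\lambda(-y)\ge0.66+0.85y$. So $V$ is bounded above there by the convex function $\bar V(y)=1.15y-0.66+4\lambda(y)$. There are three remaining ranges.
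\begin{itemize}
\item If $1.2\le y\le1.6$, then $w\le0.9$, and $\bar V(y)<1.650<1.658<V(0.9)\le V(w)$.
\item If $1.6\le y\le2$, then $w\le0.5$, and $\bar V(y)<1.862<1.895<V(0.5)\le V(w)$.
\item If $y\ge2$, then $w\le0.1$ and $\bar V(y)\le1.98-1.15w$. Also $V(w)=w+3\lambda(w)-g(w)$, with $g(w)\le0.028$. The tangent to $\lambda$ at $-0.5$ then gives $V(w)\ge2.29-1.15w$.
\end{itemize}
In the first two ranges, $\bar V$ is bounded by its values at the endpoints. This proves the estimate.

\section{Proof of Prop.~\ref{prop:entry}}\label{app:entry}
By Lem.~\ref{lem:trap}, a split state in which all seats are committed becomes locked within $O(L^2)$ rounds with probability at least $c$. So it suffices to reach such a state.

\subsection{Starting from a Split State}
Suppose that $k$ seats are committed and positive, and that some uncommitted seat has score $x$. Then $2\le k<k+1\le N-2$. Since $z_k<z_{k+1}$, we can choose $k'\in\{k,k+1\}$ with $|x-z_{k'}|\ge c$.

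Let the committed seats follow their signs. Prescribe the votes of the uncommitted seats so that the counts are $k',N-k',k',\ldots$, and stop as soon as another seat becomes committed. This is feasible because the committed seats change sign in every round. Each round has probability at least $c$. By Lem.~\ref{lem:split}(a) and \eqref{eq:S}, we stop within a bounded number of rounds. After at most $N$ repetitions, all seats are committed.

\subsection{Starting from Any Other State}
Up to a mirror image, at most one seat is committed and negative. With probability at least $c$, all other seats vote $1$. Then $K_t\ge N-1$, and all new scores are at least $-B$, where $B=1+\sup|\rho|$. From here we prescribe a sequence of counts. Its probability is estimated at the end.

\emph{Choice of camps.} If two seats share a belief, let $q^*$ be that belief and let $\mathcal C$ be the set of seats that hold it. Otherwise let $\mathcal C$ consist of the two seats with the smallest beliefs, and let $q^*$ be the midpoint of those beliefs. Divisibility gives $2\le|\mathcal C|\le N-2$. The function
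\[
v(q)=q^2+2q^*(1-q)=(q-q^*)^2+q^*(2-q^*)
\]
is strictly smaller at every seat in $\mathcal C$ than at every other seat. Choose $v^*>0$ so that $w_i=\log(v(q_i)/v^*)$ is negative for $i\in\mathcal C$ and positive for $i\notin\mathcal C$.

\emph{Choice of scale.} Fix $C_*\ge2$ such that $A(x)\le\eta^2$ for $x\ge C_*\sqrt L$. If a score stays above this level during a $1$-run of length $n=o(1/\eta)$, then \eqref{eq:run} gives
\begin{equation}\label{eq:quiet}
e^{-x_n}=(1+o(1))\big(e^{-x_0}+\eta nq_i/\kappa\big).
\end{equation}
Fix $W$ with $1/W<\sigma^2|w_i|<W$ for all $i$. Take $y$ from Lem.~\ref{lem:cut} with $\delta=c_0/\sqrt L$. Let $X'$ be the large solution of $\rho(X')=y$, and put $X=X'+\log v^*$. By Lem.~\ref{lem:gauss}(b), for a sufficiently small constant $c_0$,
\[
3C_*\sqrt L\le X\le C\sqrt L .
\]
By \eqref{eq:S}, the map $S_i$ changes a score of magnitude $O(\sqrt L)$ by $o(1)$.

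\emph{Step 1.} Take a $1$-run of length $\lfloor e^{-\sqrt L}/\eta\rfloor$. We claim that it ends with $c\sqrt L\le x_i\le C\sqrt L$ for all $i$. The lower bound follows from Lem.~\ref{lem:run}(c) with $M=c\sqrt L$, where $c$ is so small that $\gamma\ge\eta^{1/3}$.

For the upper bound, a score cannot stay above $C_*\sqrt L$ throughout, since \eqref{eq:quiet} would then give a final value of at most $\sqrt L+O(1)$. One round raises a score by at most $O(1)$ below this level, and by at most $O(\eta)$ above it. So the final score is at most $C_*\sqrt L+O(1)$.

\emph{Step 2.} Take the counts $0,N,0,N,\ldots$. By \eqref{eq:F} and \eqref{eq:sym}, each round sends $x_i$ to $-(N-1)x_i+o(1)$. A bounded even number of rounds gives $X\le x_i\le C\sqrt L$ for all $i$.

\emph{Step 3.} Take a $1$-run of length $\lfloor\kappa e^{-X/2}/\eta\rfloor$. By induction, the scores stay above $X/2-O(1)\ge C_*\sqrt L$ and \eqref{eq:quiet} applies. The run ends with
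\[
e^{-x_i}=(1+o(1))\,q_ie^{-X/2}.
\]

\emph{Step 4.} Take one round with count $N-3$. It sends $x_i$ to $-2x_i+o(1)$, so that $e^{x_i}=(1+o(1))\,q_i^2e^{-X}$.

\emph{Step 5.} Take a $0$-run of length $\lfloor2q^*e^{-X}/(\kappa\eta)\rfloor$. The mirror image of \eqref{eq:quiet} gives $e^{x_i}=(1+o(1))\,v(q_i)e^{-X}$, that is,
\[
x_i=-X'+w_i+o(1).
\]

\emph{Step 6.} Take one round with count $1$. Since $F_1(x)=\rho(-x)-(N-2)A(-x)$, the new scores are
\[
\rho\big(X'-w_i+o(1)\big)+O(\eta)=y+y^2\big(\sigma^2w_i+o(1)\big).
\]
Here we used the mean value theorem and Lem.~\ref{lem:gauss}(b).

\emph{Step 7.} Take the counts that realize the moves of Lem.~\ref{lem:cut}. There are $O(\log L)$ of them, and the orbits are bounded. The maps $S_i$ therefore contribute a total error of at most $\eta N^{O(\log L)}=o(1)$. At the end all seats are committed. The seats in $\mathcal C$ have one sign and the others have the opposite sign, so the state is split.

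\emph{Probability.} The steps take $o(1/\eta)$ rounds in total, and their lengths are fixed in advance. With probability at least $c\eta^2$, the hypothesis equals $1$ throughout Steps 1--4 and equals $0$ throughout Step 5. Condition on any such path. Each of the three long runs has probability at least $c$, by \eqref{eq:persist} and its mirror image. Steps 2, 4 and 6 consist of a bounded number of rounds with scores of magnitude $O(\sqrt L)$. Each of these rounds has probability at least $\Phi(-C\sqrt L)^N\ge\eta^{C'}$. Step 7 has probability at least $c^{O(\log L)}\ge\eta$. The product is at least $\eta^\nu$ for a constant $\nu$, uniformly in the initial state.

\end{document}
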